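# Error Exponents of Lift-and-Project Converses for Lossy Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear programming (LP) converse of Jose and Kulkarni is the lowest level of a lift-and-project hierarchy whose top level is the coding problem itself. We study how much the higher levels gain in error exponent. The source is binary and uniform, and the loss is excess Hamming distortion at a level $\mathbf d<1/4$. The channel is discrete and memoryless, with positive transition probabilities and a sphere-packing exponent $E_{\rm sp}$ that is differentiable at the critical rate. For every rate $R$ in an interval ending at the critical rate, and all sufficiently small $\mathbf d$ and $\rho$, the relaxation of level $e^{n\rho}$ has exponent exactly $E_{\rm sp}(R+\rho)$. In this regime the LP is loose by an exponential factor, yet no subexponential level improves its exponent. For the $q$-ary symmetric channel we also solve the case of levels that tend to infinity subexponentially, at every positive rate up to the critical rate. The exponent is $\min\{E_{\rm sp}(R),E_{\rm ex}-R\}$, where $E_{\rm ex}$ is the zero-rate exponent. Such levels therefore cannot recover the straight-line bound of Shannon, Gallager and Berlekamp.

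**Index Terms**—Converses, lossy joint source-channel coding, linear programming relaxation, lift-and-project, sphere-packing exponent.

## I. Introduction

Let a source $S$, taking values in a finite set $\mathcal S$, be sent over a channel $P_{Y|X}$ from $\mathcal X$ to $\mathcal Y$. The least probability of exceeding a distortion level $\mathbf d$ is the optimal value of

$$
{\rm SC}\qquad \min_{f,g}\ \mathbb P[d(S,\widehat S)>\mathbf d]\quad\text{subject to}\quad X=f(S),\ \ \widehat S=g(Y).
$$

Jose and Kulkarni [1] relaxed SC to a linear program by lifting the products of one encoder variable and one decoder variable. Its dual feasible points recover the metaconverse of Polyanskiy, Poor and Verdú [2] and improve on converses of Kostina and Verdú [3]. The derivation is mechanical, and the same mechanism can be applied to products of $r$ variables. This gives the Sherali–Adams relaxations [4], which we denote ${\rm LP}_r$. The relaxation of [1] is ${\rm LP}_2$, and ${\rm LP}_r$ is exact for large enough $r$.

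It is therefore natural to ask how far one must lift to obtain a better converse. We take up this question for the binary uniform source with Hamming distortion, which is a running example of [1] and contains channel coding as the case $\mathbf d=0$. We measure ${\rm LP}_r$ by the exponent at which its optimal value decays with the blocklength $n$. A smaller exponent means a stronger converse.

### A. Main Results

Let $R$ be the rate-distortion function of the source per channel use, and let $R_c$ be the critical rate of the channel. Throughout, $\mathbf d<1/4$ and the channel has positive transition probabilities. For the following statements we also assume that $E_{\rm sp}$ is differentiable at $R_c$, as it is for every $q$-ary symmetric channel.

1. There is an $R_1<R_c$ such that, for each $R\in(R_1,R_c)$ and all sufficiently small $\mathbf d$ and $\rho\ge0$,
$$
{\rm OPT}({\rm LP}_r)=e^{-n(E_{\rm sp}(R+\rho)+o(1))}\quad\text{whenever } r=e^{n(\rho+o(1))}.
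$$
On the exponential scale, each doubling of the level has the same effect as adding one bit to the message in the LP of [1]. An improvement by a factor $e^{\Omega(n)}$ is thus available, but only from a program of size doubly exponential in $n$.

2. For all sufficiently small $R>0$, levels that tend to infinity subexponentially have exponent $E_{\rm ex}-R$.

3. For the $q$-ary symmetric channel, such levels have exponent $\min\{E_{\rm sp}(R),E_{\rm ex}-R\}$ for every $R\in(0,R_c]$. For $\mathbf d=0$, this is strictly weaker than the straight-line bound of [5] at every positive rate where that bound improves on sphere packing.

### B. The Constructions and Earlier Work

To show that no converse of level $r$ can be strong, we construct a feasible point of ${\rm LP}_r$ with small cost. It imitates a code of rate $R$ using only $O(r)$ well separated codewords. To show that this is optimal in the above regimes, we use the decoder variables to search for nearby codewords. We then move the channel outputs of two such codewords towards each other until one of them is decoded wrongly.

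The lowest level is well understood. For channel coding it is the non-signaling program of Matthews [6], whose exponent is $E_{\rm sp}(R)$ [7] and whose success probability is within a factor $1-1/e$ of the optimum [8]. It is exact for probabilistically matched source-channel pairs [1], [9]. We know of no earlier determination of the exponent of higher levels for point-to-point coding. The hierarchy lower bounds of Ghazi and Lee [10] concern a different task, the decoding of a given code.

Several ingredients come from earlier work.

- The alternating sum in Section IV is in the spirit of Shearer's measure [11], and the ensemble used there is a variant of the packing lemma of Csiszár and Körner [12].
- Lower bounds that add pairwise errors over many neighbors were developed for the binary symmetric channel (BSC) by Litsyn [13] and by Barg and McGregor [14], who build on a method of Burnashev. Somekh-Baruch [15] used symmetric pairs inside an auxiliary list for general channels. These arguments inspect the whole code, whereas ours may read only $r$ of its entries.
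- Lemma V.2 is a form of a principle of Komlós [16].
- Sampling is a known substitute for positive semidefiniteness in Sherali–Adams relaxations [17], [18].

### C. Outline

Section II fixes notation and Section III defines the relaxations. Section IV constructs feasible points, and Section V derives converses that the relaxations imply. Section VI combines the two and discusses the $q$-ary symmetric channel. We conclude in Section VII. Three technical lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural and $h$ is the binary entropy function. Distributions are compared in the $\ell_1$ norm.

The source is uniform on $\mathcal S=\widehat{\mathcal S}=\{0,1\}^k$, and $d$ is the normalized Hamming distance. Let $M=2^k$, and let $B_1$ and $B_2$ be the sizes of the Hamming balls of radii $k\mathbf d$ and $2k\mathbf d$. The ratio $k/n$ has a positive limit, so that

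$$
\frac1n\ln\frac M{B_1}\to R>0,\qquad \frac1n\ln\frac M{B_2}\to R_2:=R\,\frac{\ln2-h(2\mathbf d)}{\ln 2-h(\mathbf d)}>0 .
$$

We treat $R$ and $\mathbf d$ as the parameters of the source. We say that $s$ *wins* $y$ if $d(s,g(y))\le\mathbf d$, and that it *loses* $y$ otherwise. Every $y$ is won by exactly $B_1$ source words.

The channel is $P_{Y|X}=W^n$. Here $W$ maps a finite alphabet $\mathcal A$ to a finite alphabet $\mathcal B$, has positive capacity, and is *positive*, meaning that all its entries are positive. We write $W_a=W(\cdot|a)$. For an input distribution $P$ and a channel $V$, the output distribution is $PV$ and the joint distribution is $P\times V$. The empirical mutual information of two words is $I(x\wedge y)$. We use the standard estimates of the method of types [12, Ch. 2].

### B. Exponents

Define

$$
E_{\rm sp}(R,P)=\min_{V:\,I(P,V)\le R}D(V\|W|P),\qquad E_{\rm sp}(R)=\max_PE_{\rm sp}(R,P).
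$$

Both are convex and nonincreasing in $R$. The first is lower semicontinuous, and it is jointly continuous for $R>0$. Mixing a minimizer with the channel whose output is uniform gives the following fact.

**(F)** If $R>0$ and $E_{\rm sp}(R,P)<E$, then some positive $V$ has $I(P,V)<R$ and $D(V\|W|P)<E$.

The critical rate $R_c$ is the smallest minimizer of $E_{\rm sp}(R)+R$. We call $W$ *regular* if $R_c>0$ and $E_{\rm sp}$ is differentiable at $R_c$.

The Bhattacharyya distance and its associated output distribution are

$$
d_B(a,a')=-\ln\sum_b\sqrt{W_a(b)W_{a'}(b)},\qquad Z_{aa'}(b)=e^{d_B(a,a')}\sqrt{W_a(b)W_{a'}(b)} .
$$

Every distribution $Q$ on $\mathcal B$ satisfies

$$
D(Q\|W_a)+D(Q\|W_{a'})=2d_B(a,a')+2D(Q\|Z_{aa'}). \tag{1}
$$

Let $E_B(P)=\sum_{a,a'}P(a)P(a')d_B(a,a')$. The zero-rate exponent [5] is $E_{\rm ex}=\max_PE_B(P)$. Finally, let

$$
G(\rho,P)=\min\{I(A;A')+\mathbb E\,d_B(A,A'):\ A\sim P,\ A'\sim P,\ I(A;A')\le\rho\}.
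$$

This function is lower semicontinuous, and $G(0,P)=E_B(P)$.

**Lemma II.1.** If $W$ is regular and $P$ maximizes $E_{\rm sp}(R_c,\cdot)$, then $E_B(P)>E_{\rm sp}(R_c)+R_c$.

The proof is in Appendix A.

## III. The Lift-and-Project Relaxations

The *entries* of a code are the words $f(s)$, $s\in\mathcal S$, and $g(y)$, $y\in\mathcal Y$. For each set $\mathcal I$ of at most $r$ entries, introduce a probability distribution $\mu_{\mathcal I}$ on their joint values. For $r\ge2$, the relaxation of level $r$ is

$$
\begin{aligned}
{\rm LP}_r\qquad \min_\mu\ \ &\sum_{s,x,y,\hat s}P_S(s)P_{Y|X}(y|x)\,\mathbb I\{d(s,\hat s)>\mathbf d\}\,\mu_{\{s,y\}}(x,\hat s)\\
\text{subject to}\ \ &\mu_{\mathcal I'}\text{ is the marginal of }\mu_{\mathcal I}\text{ whenever }\mathcal I'\subset\mathcal I .
\end{aligned}
$$

These constraints result from multiplying the simplex constraints of SC by products of other variables and linearizing. Hence ${\rm OPT}({\rm LP}_r)$ is nondecreasing in $r$ and at most ${\rm OPT}({\rm SC})$, with equality for $r\ge|\mathcal S|+|\mathcal Y|$.

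**Remark III.1 (The LP of [1]).** The lifted variables of [1] are the $\mu_{\{s,y\}}$, and pairs of two encoder entries or two decoder entries may be given product distributions. The McCormick inequality in [1] states that the event $\{f(s)\ne x,\ g(y)\ne\hat s\}$ has nonnegative mass, so the other constraints imply it. Thus that program has the same value as ${\rm LP}_2$.

**Lemma III.1.** A feasible point of ${\rm LP}_r$ defines a linear functional $\widetilde{\mathbb E}$ on the span of the functions of $(f,g)$ that depend on at most $r$ entries. On functions of the entries in $\mathcal I$, it is expectation under $\mu_{\mathcal I}$.

*Proof:* Fix a reference value for each entry. The indicators of assignments of non-reference values to at most $r$ entries, including the empty assignment, form a basis of the span. Define $\widetilde{\mathbb E}$ on this basis through $\mu$. A function of the entries in $\mathcal I$ expands in basis elements involving only $\mathcal I$, so consistency gives the claim. ∎

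An *experiment* is a randomized procedure that reads at most $r$ entries, possibly adaptively. As a function of the code, the probability of each of its transcripts is a nonnegative function of at most $r$ entries. Applying $\widetilde{\mathbb E}$ therefore gives a true probability distribution on transcripts.

We use three rules. Identities that hold for all codes persist under $\widetilde{\mathbb E}$. An event in an experiment may be enlarged. An indicator may be deleted from a nonnegative product that involves at most $r$ entries. The last two operations give upper bounds.

For a sequence of levels $r_n\ge2$, let $\underline E$ and $\overline E$ denote the lower and upper limits of $-\frac1n\ln{\rm OPT}({\rm LP}_{r_n})$.

## IV. Feasible Points of the Relaxations

A feasible point of ${\rm LP}_r$ limits every converse obtainable from its dual. We first give a construction for an arbitrary finite channel. Random inputs are called *exchangeable* if their joint law is invariant under permutations.

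**Lemma IV.1.** Consider the transmission of one of $M'$ messages over $P_{Y|X}$. Fix sets $\mathcal D(x)\subset\mathcal Y$, integers $r\ge2$ and $\ell\ge1$, and $N=\ell r+1$. Let $X_1,\dots,X_N$ be exchangeable random inputs such that, almost surely,

- (a) each $y$ lies in $\mathcal D(X_i)$ for at most $\ell$ indices $i$;
- (b) $\mathbb P[y\in\mathcal D(X_1)\mid X_2,\dots,X_N]\le1/(rM')$ for each $y$.

Then ${\rm LP}_r$ has a feasible point under which the error probability of every message is at most

$$
\mathbb E\big[P_{Y|X}(\mathcal D(X_1)^c|X_1)\big]+M'\,\mathbb E\sum_y\sqrt{P_{Y|X}(y|X_1)P_{Y|X}(y|X_2)} . \tag{2}
$$

*Proof:* A *partial code* $\sigma$ assigns inputs to $|\sigma|\le N$ messages. Let $p(\sigma)$ be the probability that $X_1,\dots,X_{|\sigma|}$ equal these inputs, listed in any fixed order.

Fix a set $A$ of messages and a set $O$ of outputs with $|A|+|O|\le r$. Call $x$ *visible* if $\mathcal D(x)$ meets $O$. Let $\Omega(A,O)$ consist of the partial codes whose domain contains $A$ and whose inputs outside $A$ are all visible. By (a), if $\sigma\in\Omega(A,O)$ and $p(\sigma)>0$, then $|\sigma|\le|A|+\ell|O|<N$. Define

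$$
q_{A,O}(\sigma)=\sum_{\sigma'\in\Omega(A,O),\ \sigma'\supset\sigma}(-1)^{|\sigma'|-|\sigma|}p(\sigma').
$$

The intervals of $\Omega(A,O)$ under inclusion are Boolean lattices. By Möbius inversion, $q_{A,O}$ is the unique signed measure with

$$
q_{A,O}\{\sigma':\sigma'\supset\sigma\}=p(\sigma)\quad\text{for all }\sigma\in\Omega(A,O). \tag{3}
$$

Summing (3) over the $\sigma$ with domain $A$ shows that its total mass is one.

*Nonnegativity.* Let $a_j$ be the sum of $p(\sigma')$ over the extensions of $\sigma$ in $\Omega(A,O)$ by $j$ messages. By (b), a further input is visible with conditional probability at most $|O|/(rM')$. There are at most $M'$ choices for its message, so $(j+1)a_{j+1}\le a_j$. Hence $q_{A,O}(\sigma)=a_0-a_1+a_2-\cdots\ge0$.

*Consistency.* Let $A'\subset A$ and $O'\subset O$. Restrict $\sigma\in\Omega(A,O)$ to the messages that lie in $A'$ or are visible from $O'$. The restriction contains a given $\sigma_0\in\Omega(A',O')$ exactly when $\sigma\supset\sigma_0$.

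If $p(\sigma_0)=0$, this event has mass zero. Otherwise $|A\cup{\rm dom}\,\sigma_0|\le|A|+\ell|O'|<N$, and we may sum (3) over the extensions of $\sigma_0$ to $A\cup{\rm dom}\,\sigma_0$. The event then has mass $p(\sigma_0)$. By the uniqueness in (3), the restriction has law $q_{A',O'}$.

*The code.* Draw $\sigma$ from $q_{A,O}$, and encode $m\in A$ as $\sigma(m)$. Decode $y\in O$ as the message of greatest likelihood among those with $y\in\mathcal D(\sigma(m))$, using fixed rules for ties and for an empty list. This decision depends only on the restriction of $\sigma$ to $(\emptyset,\{y\})$. We therefore obtain a feasible point of ${\rm LP}_r$.

A message $m$ with input $x$ is decoded wrongly at $y$ only if $y\notin\mathcal D(x)$, or some other message $m'$ has a visible input $x'$ of at least the same likelihood. By (3), $\sigma$ contains $(m,x)$ and $(m',x')$ with probability $\mathbb P[X_1=x,X_2=x']$. The union bound and the Bhattacharyya bound give (2). ∎

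**Theorem IV.2 (Limit on converses of level $r$).** If $\limsup\frac1n\ln r_n\le\rho<R^2/(2\ln|\mathcal B|)$, then

$$
\underline E\ \ge\ \max_P\ \min\{E_{\rm sp}(R+\rho,P),\ G(\rho,P)-R\}.
$$

*Proof:* Cover $\mathcal S$ by $M'=e^{n(R+o(1))}$ balls of radius $k\mathbf d$, and treat the index of a ball containing $s$ as the message. Each entry of the resulting source-channel code is a function of one entry of the channel code. It therefore suffices to apply Lemma IV.1.

Fix types $P_n\to P$ and a number $\rho'$ with $\rho<\rho'<R^2/(2\ln|\mathcal B|)$. Put $\ell=\lceil R/\rho'\rceil$ and $N=\ell r_n+1$. For words $x_1,\dots,x_j$ of type $P_n$, let $\Delta(x_1,\dots,x_j)$ be $jH(P_n)$ minus the entropy of their joint type. Call a tuple of such words *admissible* if every subtuple of size $j\le\ell+1$ has $\Delta\le\binom j2\rho'$.

Appending a word $x$ to $x_1,\dots,x_j$ increases $\Delta$ by $I(x\wedge(x_1,\dots,x_j))$. If $x$ is uniform on the type class, this increase exceeds $j\rho'$ with probability at most $e^{-n(j\rho'-o(1))}$. There are at most $N^j\le e^{n(j\rho+o(1))}$ subtuples of size $j\le\ell$. Thus, for large $n$, at least half of the type class extends any admissible tuple of fewer than $N$ words.

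Let $(X_1,\dots,X_N)$ be uniform on the admissible $N$-tuples. Given the other words, the law of $X_1$ is at most twice the uniform law on the type class.

Take $\mathcal D(x)=\{y:I(x\wedge y)\ge R+\rho'\}$. The conditional probability in (b) is at most $e^{-n(R+\rho'-o(1))}$, so (b) holds for large $n$. If $j=\ell+1$ of the sets $\mathcal D(X_i)$ contained one $y$, then summing over these indices would give

$$
j(R+\rho')\le\sum_iI(X_i\wedge y)\le\Delta+\ln|\mathcal B|\le\frac{j\ell\rho'}2+\ln|\mathcal B| .
$$

Since $\ell\rho'<R+\rho'$, this implies $\ln|\mathcal B|>jR/2>R^2/(2\rho')$, contrary to the choice of $\rho'$. Hence (a) holds.

The first term of (2) is at most $e^{-n(E_{\rm sp}(R+\rho',P_n)-o(1))}$. The law of $(X_1,X_2)$ is at most four times the product of uniform laws, and it is supported on $I(X_1\wedge X_2)\le\rho'$. So the second term is at most $e^{-n(G(\rho',P_n)-R-o(1))}$. Letting $n\to\infty$ and then $\rho'\downarrow\rho$, lower semicontinuity completes the proof. ∎

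## V. Converses Implied by the Relaxations

We now bound the cost of every feasible point from below. Suppose that, for infinitely many $n$, the program ${\rm LP}_{r_n}$ has a feasible point of cost $\epsilon_n\le e^{-nE}$.

Pass to a subsequence along which the law of the type of $f(S)$ converges weakly, and fix $P$ in the support of the limit. Call a word $\eta$-*typical* if its type is within $\eta$ of $P$. For each $\eta>0$ there is a $\pi(\eta)>0$ such that $f(S)$ is $\eta$-typical with probability at least $\pi(\eta)$ for all large $n$. Write

$$
J(V)=D(V\|W|P)+I(P,V).
$$

### A. The Sphere-Packing Bound

**Lemma V.1.** Let $V$ be positive with $D(V\|W|P)<E$. For all sufficiently small $\eta$,

$$
\frac1M\sum_s\widetilde{\mathbb E}\Big[\mathbb I\{f(s)\ \eta\text{-typical}\}\sum_yV^n(y|f(s))\,\mathbb I\{s\text{ loses }y\}\Big]\to0 . \tag{4}
$$

Moreover, $I(P,V)\ge R$. Consequently $E\le E_{\rm sp}(R,P)$.

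*Proof:* Choose $E'$ with $D(V\|W|P)<E'<E$. For small $\eta$ and typical $x$, Chebyshev's inequality shows that the outputs with $V^n(y|x)>e^{nE'}W^n(y|x)$ have $V^n$-probability $o(1)$. The other outputs contribute at most $e^{nE'}\epsilon_n$ to (4). This proves (4).

Let $I'>I(P,V)$. For small $\eta$, we may likewise discard the outputs with $V^n(y|x)>e^{nI'}(PV)^n(y)$. The probability of being typical and winning under $V^n$ is at least $\pi(\eta)-o(1)$ by (4), and at most $e^{nI'}B_1/M+o(1)$. Hence $I'\ge R$. The last claim follows from (F). ∎

### B. A Converse from Pairs of Codewords

For a finite set $\mathcal C$, let $\mathcal K(\mathcal C)$ be the convex hull of the distributions $p\otimes p\otimes\delta_c$ on $\mathcal A\times\mathcal A\times\mathcal C$, where $p$ is a distribution on $\mathcal A$ and $c\in\mathcal C$. This set is compact. For $T\in\mathcal K(\mathcal C)$, each matrix $T(\cdot,\cdot,c)$ is symmetric and positive semidefinite.

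**Lemma V.2.** For each $\eta>0$ there is an $L_0$, independent of $n$, with the following property. For any $\mathbf c\in\mathcal C^n$, any list of $L_0$ words in $\mathcal A^n$ has two members $x,x'$ such that the joint type of $(x,x',\mathbf c)$ is within $\eta$ of $\mathcal K(\mathcal C)$.

The proof is in Appendix B. For $T\in\mathcal K(\mathcal B)$, define the continuous function

$$
\Gamma(T)=\sum_{a,a',b}T(a,a',b)\ln\frac{T(b|a,a')}{Z_{aa'}(b)}\ \ge0 .
$$

Let $\gamma(P,V)$ be its minimum over those $T\in\mathcal K(\mathcal B)$ whose $(a,b)$-marginal is $P\times V$.

**Proposition V.3.** Let $r_n\to\infty$ and $\liminf\frac1n\ln r_n\ge\rho$. Let $\xi\in(0,1]$, and let $U,V$ be positive channels with $D(U\|W|P)<E$ and $D(V\|W|P)<E$. If $\xi<1$, assume also that

$$
I(P,V)<R+\rho,\qquad(1-\xi)I(P,V)<R_2 .
$$

Then

$$
E+R\le\max\big\{(1-\xi)J(V)+\xi J(U),\ \ (1-\xi)\big(J(V)-\gamma(P,V)\big)+\xi E_{\rm ex}\big\}. \tag{5}
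$$

*Proof:* Fix a small $\eta>0$ and an integer $m$. Let $\mathcal C=\mathcal B\cup\{e\}$. Let $\widetilde V$ be $V$ followed by erasure with probability $\xi$, and put $Q=PV$ and $\widetilde Q=P\widetilde V$. Write

$$
\Lambda(x,\mathbf c)=\widetilde V^n(\mathbf c|x)/\widetilde Q^n(\mathbf c).
$$

Call $(x,\mathbf c)$ *typical* if its joint type is within $\eta$ of $P\times\widetilde V$. Take $L_0$ from Lemma V.2 and set $L=\lceil(L_0+3)/\pi(\eta/2)\rceil$. We build one experiment in three steps and analyze it in a fourth.

*Step 1: Searching for codewords.* Draw $\mathbf c\sim\widetilde Q^n$ and run $N$ trials with independent randomness.

Suppose first that $\xi<1$. By Lemma V.1 we may choose $\rho'>0$ with $I(P,V)-R<\rho'<\rho$. Put $N=\lceil e^{n\rho'}\rceil$ and $K=NM/(LB_1)$. A trial proceeds as follows.

1. Fill the erasures of $\mathbf c$ with independent letters from $Q$ to get $y$, and read $g(y)$.
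2. Draw $s$ uniformly from the $B_1$ words that win $y$, and read $x=f(s)$.
3. Put $\lambda=V^n(y|x)/Q^n(y)$. If $(x,\mathbf c)$ is typical and $\lambda\le K$, return $(s,x)$ with probability $\lambda/K$.

If $\xi=1$, put $N=L$. A trial then draws $s$ uniformly and returns $(s,f(s))$ if $(f(s),\mathbf c)$ is typical.

Given $\mathbf c$, the mean of $\lambda$ over the filled-in letters is $\Lambda(x,\mathbf c)$. So in both cases a trial returns $(s,x)$ with probability at most

$$
\frac L{NM}\,\Lambda(x,\mathbf c)\,\mathbb I\{f(s)=x,\ (x,\mathbf c)\text{ typical}\}. \tag{6}
$$

This bound comes from deleting indicators, so it may be used under $\widetilde{\mathbb E}$, also for two trials at once. In particular, the expected number of returns is at most $L$.

For $\xi<1$, that expected number equals $L$ times the probability of the following event. For uniform $s$, an output $y\sim V^n(\cdot|f(s))$ and its erased version $\mathbf c$, the pair $(f(s),\mathbf c)$ is typical, $\lambda\le K$, and $s$ wins $y$. We have $\frac1n\ln K\to R+\rho'>I(P,V)$. By (4) and the law of large numbers, the event has probability at least $\pi(\eta/2)-o(1)$ when $\eta$ is small. The same lower bound is immediate for $\xi=1$. Thus at least $L_0+2$ trials return in expectation, for large $n$.

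*Step 2: Pairing the returns.* Call two returns *confusable* if their source words satisfy $d(s,s')\le2\mathbf d$. For typical pairs, $\Lambda\le e^{n((1-\xi)I(P,V)+O(\eta))}$. By (6), the expected number of confusable pairs is at most

$$
L^2\,\frac{B_2}M\,e^{n((1-\xi)I(P,V)+O(\eta))},
$$

which tends to zero for small $\eta$.

Join two returns $(s,x)$ and $(s',x')$ by an edge if they are not confusable and the joint type of $(x,x',\mathbf c)$ is within $\eta$ of $\mathcal K(\mathcal C)$. Choose a maximal matching of this graph. Among the unmatched returns, delete one member of each confusable pair. By Lemma V.2, fewer than $L_0$ remain. Hence at least one return is matched in expectation.

Let $\nu$ denote the expected number of ordered matched pairs having a given property. The measure $\nu$ is invariant under exchange of the two members, and its total mass lies in $[1,L]$.

*Step 3: Moving the outputs together.* For each matched pair, draw the following independently at each coordinate $i$:

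- a time $\tau_i$, uniform on $\{1,\dots,m\}$;
- a letter $z_i\sim Z_{x_ix_i'}$;
- letters $u_i,u_i'$, both equal to $c_i$ if $c_i\ne e$, and otherwise drawn independently from $U_{x_i}$ and $U_{x_i'}$.

For $0\le j\le m$, let $y^j$ have letter $z_i$ where $\tau_i\le j$, and letter $u_i$ elsewhere. Define $y'^j$ in the same way using $u_i'$. Read $g$ at all these outputs. The whole experiment reads at most $(m+3)N\le r_n$ entries for large $n$.

Each return is the first member of at most one ordered pair, and the law of $y^0$ depends only on $(x,\mathbf c)$. By (6), $\nu(s\text{ loses }y^0)$ is at most $L$ times the expression (4) for the channel $(1-\xi)V+\xi U$. This channel has divergence less than $E$ by convexity, so $\nu(s\text{ loses }y^0)\to0$. The same holds for $s'$ and $y'^0$.

On the other hand, $y^m=y'^m$, and the two words cannot both win this output because they are not confusable. Consider the first stage at which one of them loses. By symmetry, for some $j\in\{1,\dots,m\}$ the event

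$$
F=\{s\text{ loses }y^j,\ s'\text{ wins }y'^{j-1}\}
$$

has $\nu(F)\ge(1-o(1))/(2m)$. From now on write $y=y^j$ and $y'=y'^{j-1}$.

*Step 4: Comparison with the true channel.* Let $\mathcal G$ be any set of tuples $(x,x',\mathbf c,\tau,y,y')$. Enlarge the set of matched pairs to all pairs of returns, and apply (6) to both trials. This gives

$$
\nu(F\cap\mathcal G)\le\frac{L^2}{M^2}\sum_{s,s'}\sum_{\mathcal G}\alpha^n\ \widetilde{\mathbb E}\,\mathbb I\{f(s)=x,\ f(s')=x',\ s\text{ loses }y,\ s'\text{ wins }y'\}. \tag{7}
$$

Here $\alpha^n$ is a product over coordinates. At letters $(a,a',c,\tau,b,b')$, the factor $\alpha$ is $\widetilde V_a(c)\widetilde V_{a'}(c)/\widetilde Q(c)$ times the conditional probability of $(\tau,b,b')$ in Step 3.

For a joint type $T$ of $(x,x',\mathbf c)$, let $\bar T(\cdot|a,a')$ be the conditional law of $c$ given $(a,a')$ and $c\ne e$, chosen arbitrarily if undefined. We compare $\alpha$ with the weight $\alpha_T$ in the following table. Both weights vanish when an equality in parentheses fails.

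$$
\begin{array}{l|l|l}
\text{case}& m\,\alpha& m\,\alpha_T\\ \hline
\tau>j,\ c\ne e\ \ (b=b'=c)&(1-\xi)V_a(c)V_{a'}(c)/Q(c)&(1-\xi)W_a(b)\\
\tau>j,\ c=e&\xi\,U_a(b)U_{a'}(b')&\xi\,W_a(b)\,(PU)(b')\\
\tau<j,\ c\ne e\ \ (b=b')&(1-\xi)V_a(c)V_{a'}(c)Z_{aa'}(b)/Q(c)&(1-\xi)W_a(b)\bar T(c|a,a')\\
\tau<j,\ c=e\ \ (b=b')&\xi\,Z_{aa'}(b)&\xi\,W_a(b)\\
\tau=j&\text{of constant order on its support}&W_a(b)/(|\mathcal C||\mathcal B|)
\end{array}
$$

The sum of $\alpha_T$ over $(c,\tau)$ is $W_a(b)\,\kappa(b'|b)$, for a channel $\kappa$ that does not depend on $(a,a')$.

Replace $\alpha^n$ by $\alpha_T^n$ in (7) and extend the sum to all tuples. We may then sum out $\mathbf c$, $\tau$ and $x'$. The sum over $s'$ gives the factor $B_1$, after which $y'$ sums out. What remains is $M\epsilon_n$. There are polynomially many types, so for any number $\Phi$,

$$
\nu\big(F\cap\{\alpha^n\le e^{n\Phi}\alpha_T^n\}\big)\le e^{n(\Phi+o(1))}\,\frac{B_1}M\,\epsilon_n\le e^{n(\Phi-R-E+o(1))}. \tag{8}
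$$

Given $(x,x',\mathbf c)$, the variable $\ln(\alpha^n/\alpha_T^n)$ is a sum of $n$ independent terms, each $O(\ln n)$ in absolute value. By Chebyshev's inequality, it is within $n\eta$ of its mean except with probability $o(1)$. The mean divided by $n$ is

$$
\frac{m-j}m\Phi_0(T)+\frac{j-1}m\Phi_1(T)+O(1/m),
$$

where

$$
\begin{aligned}
\Phi_0(T)&=\sum_{a,a',\,c\ne e}T(a,a',c)\ln\frac{V_a(c)V_{a'}(c)}{W_a(c)Q(c)}+\sum_{a,a'}T(a,a',e)\big[D(U_a\|W_a)+D(U_{a'}\|PU)\big],\\
\Phi_1(T)&=\sum_{a,a',\,c\ne e}T(a,a',c)\ln\frac{V_a(c)V_{a'}(c)}{Q(c)\bar T(c|a,a')}+\sum_{a,a',c}T(a,a',c)\,D(Z_{aa'}\|W_a).
\end{aligned}
$$

Both functions are continuous in $T$. As $\eta\to0$, the types of matched pairs approach the compact set of $T\in\mathcal K(\mathcal C)$ whose $(a,c)$-marginal is $P\times\widetilde V$. On this set, $\Phi_0(T)=(1-\xi)J(V)+\xi J(U)$.

To evaluate $\Phi_1$ on this set, write $T=(1-\xi)T_1+\xi\,T_2\otimes\delta_e$. Here $T_1\in\mathcal K(\mathcal B)$ has marginal $P\times V$, and $T_2$ is a mixture of distributions $p\otimes p$. By (1) and symmetry, we may replace $D(Z_{aa'}\|W_a)$ by $d_B(a,a')$. Substituting the definition of $Z_{aa'}$ gives

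$$
\Phi_1(T)=(1-\xi)\big(J(V)-\Gamma(T_1)\big)+\xi\,\mathbb E_{T_2}d_B\le(1-\xi)\big(J(V)-\gamma(P,V)\big)+\xi E_{\rm ex}.
$$

Now let $\Phi$ exceed the right side of (5). For large $m$ and small $\eta$, the left side of (8) is at least $1/(3m)$ for all large $n$. Hence $E+R\le\Phi$, which proves (5). ∎

### C. The Resulting Exponents

The next lemma shows that $\gamma$ is positive below the critical rate. Let $\mathcal O_R$ be the compact set of pairs $(P,V)$ with $I(P,V)\le R$ and $D(V\|W|P)=E_{\rm sp}(R,P)=E_{\rm sp}(R)$.

**Lemma V.4.** If $0<R<R_c$, then $\gamma_0:=\min_{\mathcal O_R}\gamma>0$.

The proof is in Appendix C.

**Theorem V.5 (Converses of level $r$).** For all levels $r_n\ge2$ we have $\overline E\le E_{\rm sp}(R)$. In addition:

- (a) If $W$ is regular and $r_n\to\infty$, then $\overline E\le\max\{E_{\rm sp}(R_c),\ E_{\rm ex}-R\}$.
- (b) For each $R\in(0,R_c)$ there are $\rho_0,\mathbf d_0>0$ such that $\overline E\le E_{\rm sp}(R+\rho)$ whenever $\mathbf d\le\mathbf d_0$, $0\le\rho\le\rho_0$ and $\liminf\frac1n\ln r_n\ge\rho$.

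*Proof:* Every $E<\overline E$ satisfies the standing assumption of this section. The first claim thus follows from Lemma V.1.

(a) Suppose $E_{\rm sp}(R_c)<E<\overline E$. By (F) and Lemma II.1, there is a positive $U$ with $D(U\|W|P)<E$ and $J(U)\le E_{\rm ex}$. Proposition V.3 with $\xi=1$ and $V=U$ gives $E+R\le E_{\rm ex}$.

(b) Choose $\xi\in(0,1)$ with $(1-\xi)\gamma_0>\xi E_{\rm ex}$. Choose $\mathbf d_0$ so that $R_2>(1-\xi/2)R$ for $\mathbf d\le\mathbf d_0$. The case $\rho=0$ is already proved.

If no $\rho_0$ works, there are positive numbers $\rho_j\to0$ and corresponding sequences of feasible points, with exponents $E_j$ and input distributions $P_j$ as above. By Lemma V.1 they satisfy

$$
E_{\rm sp}(R+\rho_j)<E_j\le E_{\rm sp}(R,P_j)\le E_{\rm sp}(R).
$$

By (F), choose positive channels $V_j$ and $U_j$ with

$$
\begin{aligned}
&I(P_j,V_j)<R+\rho_j,&&D(V_j\|W|P_j)<E_j,\\
&I(P_j,U_j)<R_c,&&D(U_j\|W|P_j)<E_{\rm sp}(R_c)+1/j .
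\end{aligned}
$$

Since $E_{\rm sp}(R_c)<E_{\rm sp}(R)$, Proposition V.3 applies for large $j$.

Along a subsequence, $(P_j,V_j)$ converges to a point of $\mathcal O_R$, and the distributions attaining $\gamma(P_j,V_j)$ also converge. Hence $\liminf\gamma(P_j,V_j)\ge\gamma_0$. Put $J_R=E_{\rm sp}(R)+R$ and $J_c=E_{\rm sp}(R_c)+R_c$, so that $J_c<J_R$. In the limit, (5) gives

$$
J_R\le\max\{(1-\xi)J_R+\xi J_c,\ (1-\xi)(J_R-\gamma_0)+\xi E_{\rm ex}\}<J_R,
$$

a contradiction. ∎

## VI. Exact Exponents and the $q$-ary Symmetric Channel

We now identify regimes in which the bounds of the last two sections meet.

**Theorem VI.1.** Let $W$ be positive and regular.

- (a) There is an $R_1<R_c$ such that each $R\in(R_1,R_c)$ admits $\rho_0,\mathbf d_0>0$ with the following property. If $\mathbf d\le\mathbf d_0$ and $\frac1n\ln r_n\to\rho\in[0,\rho_0]$, then
$$
\underline E=\overline E=E_{\rm sp}(R+\rho).
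$$
- (b) For all sufficiently small $R>0$, if $\mathbf d<1/4$, $r_n\to\infty$ and $\ln r_n=o(n)$, then $\underline E=\overline E=E_{\rm ex}-R$.

*Proof:* (a) By Lemma II.1, compactness and the lower semicontinuity of $G$, there is a $\delta\in(0,R_c)$ such that

$$
G(\rho,P)>E_{\rm sp}(R')+R'
$$

whenever $\rho\le\delta$, $|R'-R_c|\le\delta$ and $P$ maximizes $E_{\rm sp}(R',\cdot)$. Put $R_1=R_c-\delta$. For small $\rho$, apply Theorem IV.2 with a maximizer at $R'=R+\rho$. This gives $\underline E\ge E_{\rm sp}(R+\rho)$. Theorem V.5(b) gives the reverse inequality.

(b) Let $E_B(P)=E_{\rm ex}$. For some $Q$ we have $E_{\rm sp}(0,P)=\sum_aP(a)D(Q\|W_a)$. By (1),

$$
E_{\rm sp}(0,P)-E_B(P)=\sum_{a,a'}P(a)P(a')D(Q\|Z_{aa'}).
$$

This is positive, since otherwise $W_a=Q$ on the support of $P$ and $E_B(P)=0$. Thus $E_{\rm sp}(R,P)>E_{\rm ex}$ for small $R$, and Theorem IV.2 gives $\underline E\ge E_{\rm ex}-R$.

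Lemma II.1 shows that $E_{\rm ex}-R>E_{\rm sp}(R_c)$ for $R\le R_c$. Hence Theorem V.5(a) gives the reverse inequality. ∎

**Remark VI.1 (The gap to SC).** In the setting of part (a), ${\rm OPT}({\rm SC})$ is at least the value of the relaxation of level $e^{n\rho_0}$. Since $E_{\rm sp}(R+\rho_0)<E_{\rm sp}(R)$, every subexponential level underestimates ${\rm OPT}({\rm SC})$ by an exponential factor.

Consider next the $q$-ary symmetric channel with symbol error probability $\epsilon\in(0,1-1/q)$. The uniform input maximizes both $E_{\rm sp}(R,\cdot)$ and $E_B$, and $E_{\rm sp}$ is smooth and strictly convex between zero and capacity [19, Ch. 5]. In particular, the channel is regular.

**Corollary VI.2.** For the $q$-ary symmetric channel, let $\mathbf d<1/4$ and $0<R\le R_c$. If $r_n\to\infty$ and $\ln r_n=o(n)$, then

$$
\underline E=\overline E=\min\{E_{\rm sp}(R),\ E_{\rm ex}-R\}. \tag{9}
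$$

In Theorem VI.1(a), one may take $R_1$ to be the unique solution in $(0,R_c)$ of $E_{\rm sp}(R_1)+R_1=E_{\rm ex}$.

*Proof:* Theorem IV.2 with uniform $P$ and $\rho=0$ gives the lower bound in (9). The upper bound follows from Theorem V.5, since $E_{\rm ex}-R>E_{\rm sp}(R_c)$.

The function $E_{\rm sp}(R)+R$ decreases strictly on $[0,R_c]$, from a value above $E_{\rm ex}$ to a value below it. So $R_1$ is well defined. For $R\in(R_1,R_c)$ and small $\rho$, we have $G(\rho,P)-R>E_{\rm sp}(R)$. Theorems IV.2 and V.5(b) then agree. ∎

**Remark VI.2 (The straight-line bound).** For $\mathbf d=0$, the exponent of SC is at most the tangent $E_{\rm ex}-\zeta R$ drawn from $(0,E_{\rm ex})$ to $E_{\rm sp}$, up to the rate of tangency [5]. The tangent lies below $E_{\rm sp}$ at $R_c$, so Lemma II.1 gives $\zeta>1$. It is therefore strictly below both terms of (9) at all positive rates before the point of tangency. No subexponential level recovers this classical converse at any of those rates.

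**Example VI.1.** For the BSC with $\epsilon=0.01$, we have $E_{\rm ex}\approx0.807$, $R_1\approx0.099$ and $R_c\approx0.388$ nats. The channel coding exponents at two rates, rounded to two decimals, are as follows.

| $R$ | LP of [1] | Unbounded subexponential levels | Straight-line bound |
|---|---|---|---|
| 0.05 | 0.94 | 0.76 | 0.71 |
| 0.15 | 0.54 | 0.54 | 0.51 |

**Remark VI.3 (The restriction on $\mathbf d$).** Some restriction on $\mathbf d$ is necessary in Theorem VI.1(a). For the BSC with $k=n$, uncoded transmission attains the LP bound [1, Sec. VI-D], so all levels have the same value. In this case $R=\ln2-h(\mathbf d)$. When $\epsilon$ is small, this rate lies in $(R_1,R_c)$ for suitable $\mathbf d<1/4$.

## VII. Conclusion

We have studied the converses obtained by continuing the lifting of [1], for a binary uniform source and a positive regular channel. Just below the critical rate, and for small $\mathbf d$ and $\rho$, a level of $e^{n\rho}$ shifts the rate in the sphere-packing exponent by exactly $\rho$. For the $q$-ary symmetric channel, we found the exponent of all unbounded subexponential levels at every positive rate up to the critical rate.

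We have not determined the exponent for large $\rho$, where the problem contains that of finding the reliability function. Our limitations also concern linear lifts only, and they leave open what semidefinite constraints can achieve.

## Appendix A: Proof of Lemma II.1

The convex function $E_{\rm sp}(\cdot,P)$ lies below $E_{\rm sp}$ and touches it at $R_c$. Each of its subgradients at $R_c$ is therefore a subgradient of $E_{\rm sp}$, and so equals $-1$. It follows that

$$
E_{\rm sp}(R_c)+R_c=\min_V\,[D(V\|W|P)+I(P,V)].
$$

Let $(A,A')$ be exchangeable with marginals $P$. Draw $B\sim Z_{AA'}$, and let $V$ be the law of $B$ given $A$. We compute in two ways the divergence of the law of $(A,A',B)$ from $P(a)P(a')W_a(b)$. Using (1) and symmetry,

$$
I(A;A')+\mathbb E\,d_B(A,A')=D(V\|W|P)+I(A';A,B)\ge D(V\|W|P)+I(P,V).
$$

Taking $A$ and $A'$ independent gives $E_B(P)\ge E_{\rm sp}(R_c)+R_c>0$. Now let them be equal with probability $u$ and independent otherwise. The left side becomes $(1-u)E_B(P)+O(u^2)$, which is less than $E_B(P)$ for small $u>0$. This proves the strict inequality. ∎

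## Appendix B: Proof of Lemma V.2

Let $T_{ij}$ be the joint type of $(x_i,x_j,\mathbf c)$. Color each pair $i<j$ by the entries of $T_{ij}$, rounded down to multiples of $\delta$. The number of colors does not depend on $n$. By Ramsey's theorem, for large $L_0$ there are $2K$ words all of whose pairs have one color.

Let $p_t$ and $q_t$ be the empirical distributions of coordinate $t$ among the first $K$ and the last $K$ of these words. Write $\langle\cdot\rangle$ for the average over $t$. For a letter $a$, expand $\langle(p_t(a)-q_t(a))^2\rangle$ in terms of the numbers $\sum_cT_{ij}(a,a,c)$. It is the sum of their averages within the two halves, minus twice their average across the halves. For $i\ne j$, these numbers lie in an interval of length $|\mathcal C|\delta$. The terms with $i=j$ have weight $1/K$ in each half. Hence

$$
\langle(p_t(a)-q_t(a))^2\rangle\le2|\mathcal C|\delta+2/K .
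$$

Take $i$ in the first half and $j$ in the second. Entry by entry, $T_{ij}$ is within $\delta$ of the average $\langle p_t\otimes q_t\otimes\delta_{c_t}\rangle$. By the Cauchy–Schwarz inequality, this average is within $(2|\mathcal C|\delta+2/K)^{1/2}$ of $\langle p_t\otimes p_t\otimes\delta_{c_t}\rangle\in\mathcal K(\mathcal C)$. Choosing $\delta$ small and $K$ large completes the proof. ∎

## Appendix C: Proof of Lemma V.4

By compactness, it suffices to rule out $\Gamma(T)=0$ when $(P,V)\in\mathcal O_R$ and $T\in\mathcal K(\mathcal B)$ has marginal $P\times V$.

Let $-\zeta$ be a subgradient of $E_{\rm sp}(\cdot,P)$ at $R$. Since

$$
E_{\rm sp}(R_c,P)\le E_{\rm sp}(R_c)<E_{\rm sp}(R,P)-(R_c-R),
$$

we have $\zeta>1$. The subgradient inequality shows that $I(P,V)=R$ and that $V$ minimizes $D(V'\|W|P)+\zeta I(P,V')$ over all channels $V'$.

Put $Q=PV$. We have $I(P,V')\le D(V'\|Q|P)$, with equality at $V$. Thus $V$ also minimizes $D(V'\|W|P)+\zeta D(V'\|Q|P)$. Restricting from now on to the supports of $P$ and $Q$, it follows that

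$$
V_a(b)=\varphi(a)\,W_a(b)^{1/(1+\zeta)}Q(b)^{\zeta/(1+\zeta)}
$$

with $\varphi>0$. Define $v_b(a)=\sqrt{W_a(b)}$. Because $I(P,V)>0$, there are letters $b,b'$ for which $v_b/v_{b'}$ is not constant.

Suppose that $\Gamma(T)=0$. Then $T(a,a',b)=C(a,a')v_b(a)v_b(a')$ for all $b$, with one symmetric matrix $C$. This matrix is positive semidefinite, because $T(\cdot,\cdot,b)$ is and $v_b>0$. With $\beta=1-2/(1+\zeta)\in(0,1)$, the marginal constraint reads

$$
(Cv_b)(a)=Q(b)^{\zeta/(1+\zeta)}P(a)\varphi(a)\,v_b(a)^{-\beta},
$$

and the same holds for $b'$. The function

$$
\Psi(u)=\ln\sum_aP(a)\varphi(a)\,v_b(a)^u\,v_{b'}(a)^{1-\beta-u}
$$

is strictly convex. On the other hand, the Cauchy–Schwarz inequality for $C$ gives

$$
\langle v_b,Cv_{b'}\rangle\langle v_{b'},Cv_b\rangle\le\langle v_b,Cv_b\rangle\langle v_{b'},Cv_{b'}\rangle,
$$

which is the inequality $\Psi(1)+\Psi(-\beta)\le\Psi(1-\beta)+\Psi(0)$. The two pairs of arguments have the same sum, and $-\beta<0<1-\beta<1$. This contradicts strict convexity. ∎
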